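# Tight Exponents for Minimum Hedge-k-Cut via Grids and Towers

Claude

*Autonomous unpublished manuscript*

We determine how the cost of minimum hedge-$k$-cut depends on the number $m$ of hedges, for constant $k$ and up to factors polynomial in the number $n$ of vertices.

- The branching contraction algorithm of Fox, Panigrahi, and Zhang is linear in $m$ on hypergraphs but quadratic on hedgegraphs of constant span. Under the Orthogonal Vectors (OV) hypothesis, the exponent 2 is necessary already at span 2. The weights are responsible: for integer weights up to $m^\beta$, with $0<\beta\le 1$, the optimal exponent under this hypothesis is $1+\beta$.
- At span $(\log m)^\alpha$, for fixed $\alpha>0$, the largest possible number of minimum hedge-$k$-cuts has exponent exactly $\lfloor\alpha\rfloor+1$. For weighted hedgegraphs, the exponent rises from $t$ to $t+1$ at span $\Theta((\log m)^t/(\log\log m)^{t-1})$. These results are unconditional.
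- For non-integer $\alpha>1$ and integer weights up to $m^\beta$, with $0\le\beta\le1$, the optimal running time has exponent $\lfloor\alpha\rfloor+1+\beta$, assuming the low-dimensional $(\lfloor\alpha\rfloor+2)$-OV hypothesis.

The lower bounds come from two explicit families of hedgegraphs. The matching algorithms are Monte Carlo, and their exponent of $n$ does not depend on the span.

Additional Key Words and Phrases: Hedgegraph, k-cut, random contraction, lower bounds

## 1 INTRODUCTION

This article studies the limits of the hedgegraph algorithm of Fox, Panigrahi, and Zhang [7]. We construct hedgegraphs that show how far its dependence on the number of hedges can be reduced, and how quickly that dependence must worsen once the span is allowed to grow.

### 1.1 Randomized Contractions in Hedgegraphs

A ***hedgegraph*** $H=(V,E)$ has $n$ vertices and $m$ ***hedges***, each a group of edges that can only be removed together. We call $n$ the ***order*** of $H$. Parallel edges are allowed, so a hedge is adequately described by its ***components***, which are disjoint vertex sets of size at least 2. The ***span*** of $H$ is the largest number of components in a hedge, and hypergraphs are the case of span 1.

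Each hedge $e$ has an integer weight $w(e)\in\{1,\dots,W\}$. A ***minimum hedge-k-cut*** (or min-$k$-cut) is a lightest set of hedges whose removal leaves at least $k$ connected components. When we count min-$k$-cuts, we count sets of hedges. Throughout, $k\ge2$ is a constant, logarithms are binary, and arithmetic on weights takes constant time.

Ghaffari, Karger, and Panigrahi [9] brought random contraction to hedgegraphs and obtained a quasi-polynomial algorithm for $k=2$. Chandrasekaran, Xu, and Yu [4] gave a polynomial algorithm for constant $k$ and constant span $s$. Fox, Panigrahi, and Zhang [7] then developed a randomized form of the branching of Karger and Stein [12]. Their running times are
$$\widetilde O(m\,n^{2k-2})\ \text{ for } s=1,\qquad \widetilde O(m^2\,n^{(s+1)(k-1)})\ \text{ for constant } s\ge2 .$$

The second bound raises two questions. The first concerns the extra factor of $m$. It enters through a matrix of intersections between hedge components and through a separate check of each hedge that touches almost every vertex, so it could be an artifact of the implementation. The second concerns the span. The bound is superpolynomial for every unbounded $s$, and it is unclear what a larger span really costs.

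### 1.2 Orthogonal Vectors

Our running time lower bounds are reductions from the following problem. In ***q-OV***, we are given $q$ families, each with $M$ distinct nonempty subsets of $[d]$. We must decide whether some choice of one set per family has empty intersection. (Distinctness and nonemptiness can be enforced by giving each family $O(\log M)$ private elements.) We use two hypotheses about randomized algorithms.

- The ***OV hypothesis*** [8]: for no $\varepsilon>0$ can 2-OV be solved in $M^{2-\varepsilon}d^{O(1)}$ time.
- The ***low-dimensional q-OV hypothesis*** (see, e.g., [5]): for every $\varepsilon>0$ there is a $c$ such that $q$-OV with $d\le c\log M$ cannot be solved in $O(M^{q-\varepsilon})$ time.

By a reduction of Williams [16], the first holds unless satisfiability of CNF formulas of unrestricted width on $N$ variables can be decided in $(2-\delta)^N$ time, up to a polynomial factor, for some $\delta>0$. The second is traditionally derived from the bounded-width Strong Exponential Time Hypothesis. In view of recent developments around such hypotheses [1, 13], we treat it as an assumption in its own right.

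### 1.3 Our Results

We first show that the extra factor of $m$ belongs to the problem.

**Theorem 1.1.** *Assume the OV hypothesis, and fix $k\ge2$, $\beta\in(0,1]$, and $\varepsilon>0$. No algorithm finds a min-$k$-cut in $m^{1+\beta-\varepsilon}n^{O(1)}$ time on all hedgegraphs of span at most 2 with $W\le m^\beta$.*

With $\beta=1$, the theorem says that the exponent of $m$ in [7] is optimal, whatever polynomial in $n$ one is willing to pay. It also separates span 2 from span 1. For smaller weights the theorem leaves room for improvement, and all of that room can be used.

**Theorem 1.2.** *For constant $k$ and constant span, a min-$k$-cut can be found with probability at least $1-1/(mn)$ in $O\big(m\,n^{2k}\min\{m,\,n^{2k-1}W\}\log(mn)\big)$ time.*

In particular, unweighted instances take time nearly linear in $m$. Some hypothesis of the OV type is needed for the quadratic lower bound: Proposition 4.6 shows that a truly subquadratic algorithm exists if and only if one exists for a weighted optimization version of OV.

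### 1.4 Extension to Growing Span

As the span grows, the exponent of $m$ climbs a staircase. For the number of optimal solutions, this requires no hypothesis.

**Theorem 1.3.** *Fix $k\ge2$ and $\alpha>0$. Every hedgegraph of span at most $(\log m)^\alpha$ has at most $m^{\lfloor\alpha\rfloor+1+o(1)}n^{2k-2}$ min-$k$-cuts. For infinitely many $m$, some unweighted hedgegraph of span at most $(\log m)^\alpha$ and order $(\log m)^{O(1)}$ has $\Omega(m^{\lfloor\alpha\rfloor+1})$ of them.*

Contraction algorithms, including that of [7], are analyzed by showing that any prescribed min-$k$-cut appears among their candidates with some probability $\pi$. On our examples, every such algorithm must generate $\Omega(\pi\, m^{\lfloor\alpha\rfloor+1})$ candidates in expectation. For general algorithms we have the following.

**Theorem 1.4.** *Fix $k\ge2$, a non-integer $\alpha>1$, and $\beta\in[0,1]$. On hedgegraphs of span at most $(\log m)^\alpha$ with $W\le m^\beta$, a min-$k$-cut can be found by a Monte Carlo algorithm in $m^{\lfloor\alpha\rfloor+1+\beta+o(1)}n^{4k}$ time. Under the low-dimensional $(\lfloor\alpha\rfloor+2)$-OV hypothesis, it cannot be found in $m^{\lfloor\alpha\rfloor+1+\beta-\varepsilon}n^{O(1)}$ time for any $\varepsilon>0$.*

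The table lists the resulting exponents of $m$. Time exponents above 1 are optimal under the hypotheses just stated.

| Span | Number of min-$k$-cuts | Time, unit weights | Time, arbitrary weights |
|---|---|---|---|
| $1$ (from [4, 7]) | 0 | 1 | 1 |
| from $2$ to $o(\log m)$ | 1 | 1 | 2 |
| $(\log m)^\alpha$ with $t<\alpha<t+1$, integer $t\ge1$ | $t+1$ | $t+1$ | $t+2$ |

For weighted hedgegraphs we can locate each step to within a constant factor. Let
$$\tau_t(m)=\frac{(\log m)^t}{(\log\log m)^{t-1}} .$$

**Theorem 1.5.** *Fix integers $k\ge2$ and $t\ge1$.*

1. *At span $o(\tau_t(m))$, there are at most $m^{t+o(1)}n^{2k-2}$ min-$k$-cuts, and a Monte Carlo algorithm finds one in $m^{t+1+o(1)}n^{4k}$ time.*
2. *For infinitely many $m$, some hedgegraph with span $O(\tau_t(m))$, order $(\log m)^{O(1)}$, and $W=m^{O(1)}$ has $\Omega(m^{t+1})$ min-$k$-cuts.*
3. *Under the low-dimensional $(t+2)$-OV hypothesis, for every $\varepsilon>0$ there is a $c$ such that no algorithm finds a min-$k$-cut in $m^{t+2-\varepsilon}n^{O(1)}$ time on all weighted hedgegraphs of span at most $c\,\tau_t(m)$.*

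We do not determine the best exponent of $n$. For the number of min-$k$-cuts, it lies between $k$, attained by a cycle, and $2k-2$. For unweighted hedgegraphs and $t\ge2$, we locate the $t$th step only between $\tau_t(m)$ and $(\log m)^t$.

### 1.5 Techniques and Organization

Both constructions divide the hedges into groups, so that an optimal cut spares exactly one hedge of each group. This idea is due to Jaffke et al. [11], who implement it with a root vertex, a product of coordinates, and shifts modulo a prime. We use the same ingredients. Their hedges have polynomially large span, however, and our task is to offer $M$ choices per group with as few components as possible.

In Section 2, each group is an axis of a grid, and each further group multiplies the span by about $\log M$. In Section 3, each group is a level of a tower. Geometric weights let a level use all lower vertices as its alphabet, which saves a factor of $\log\log M$ per level.

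Section 4 shows that these costs are unavoidable. A hedge that shrinks the order only moderately is spared by a simple random partition with fair probability, so random contraction handles it cheaply. A factor of $m$ has to be paid only for a hedge that shrinks the order drastically, and this can happen only a few times.

### 1.6 Related Work

The closest lower bound is that of Jaffke et al. [11]. For unrestricted span, they show that an $(nm)^{o(\log n/(\log\log n)^2)}$ time algorithm would contradict the Exponential Time Hypothesis. Their result does not address small span or exact polynomial exponents.

Fomin et al. [6] show that hedge-$k$-cut is fixed-parameter tractable in the solution size for fixed $k$. For $k=2$, Chandrasekaran, Chekuri, and Zhu derive an $(mn)^{O(s)}$ bound from a framework for polymatroids [2], and an $m^{O(\log n)}$ bound for unrestricted span [3]. Wang and Wang [15] observe that a hedge forming a bipartition of $V$ is spared by exactly one vertex cut; our one-dimensional grid consists of such hedges. They also solve the case in which every single contraction leaves few vertices. For graphs, there are $O(n^k)$ min-$k$-cuts [10], and for $k\ge3$ one can be found in $\widetilde O(m+n^{k-1})$ time [14].

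Our algorithm follows the pattern of [2, 4, 7]: try each large hedge, and contract a small one chosen with a bias. The new parts are the choice of biases, their use in several stages, and the treatment of small weights.

## 2 GRIDS OF HEDGES

It is convenient to study the hedges that a cut spares. A ***k-partition*** divides $V$ into $k$ nonempty parts. It ***keeps*** a hedge if every component of the hedge lies inside one part. Let $\delta(P)$ be the set of hedges that $P$ does not keep, and let $\kappa(H)$ be the largest weight kept by a $k$-partition. Since weights are positive, the min-$k$-cuts are exactly the sets $\delta(P)$ for which $P$ keeps weight $\kappa(H)$.

It suffices to give our constructions for $k=2$. Adding $k-2$ isolated vertices turns the min-2-cuts into exactly the min-$k$-cuts. If a connected instance is wanted, we may also add a hyperedge containing all vertices, which belongs to every cut.

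### 2.1 Construction Details

Let $q\ge1$ and $d\ge2$, and let $A_1,\dots,A_q,B$ be families of nonempty subsets of $[d]$. The vertices are the points of $[d]^q$ and a root $\rho$. An ***i-line*** is a set of $d$ points that agree outside coordinate $i$.

For each $i\in[q]$ and $a\in A_i$, the ***choice hedge*** $h(i,a)$ has the following components, where sets of size 1 are ignored:

- the set $\{\rho\}\cup\{x: x_i\notin a\}$;
- for every $i$-line $\ell$, the set $\{x\in\ell: x_i\in a\}$.

For each $b\in B$, the ***test hedge*** $g(b)$ has the single component $\{\rho\}\cup\{(j,\dots,j):j\in b\}$.

This hedgegraph has order $d^q+1$ and span at most $d^{q-1}+1$. We identify a 2-partition with its side $S$ that avoids $\rho$.

**Lemma 2.1.** *Let $S\subseteq[d]^q$ be nonempty.*

1. *For each $i$, the set $S$ keeps at most one hedge $h(i,a)$.*
2. *It keeps all of $h(1,a_1),\dots,h(q,a_q)$ if and only if $S=a_1\times\dots\times a_q$.*
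3. *The set $a_1\times\dots\times a_q$ keeps $g(b)$ if and only if $a_1\cap\dots\cap a_q\cap b=\emptyset$.*

*Proof.* By definition, $S$ keeps $h(i,a)$ exactly when it meets every $i$-line $\ell$ either in the empty set or in $\{x\in\ell:x_i\in a\}$. Some $i$-line meets $S$, and that intersection determines $a$. This proves (1).

The product $a_1\times\dots\times a_q$ satisfies this condition for every $i$. Conversely, if $S$ satisfies it for every $i$, then $S$ lies in the product and is closed under replacing any coordinate $x_i$ by another element of $a_i$. Being nonempty, $S$ is the whole product. This proves (2).

Finally, $g(b)$ is kept exactly when no point $(j,\dots,j)$ with $j\in b$ lies in $S$, which gives (3). □

### 2.2 Number of Minimum Cuts

**Theorem 2.2 (Lower bound in Theorem 1.3).** *Fix $\alpha>0$ and let $q=\lfloor\alpha\rfloor+1$. For every large $d$, there is an unweighted hedgegraph with $m=q2^d$ hedges, order $d^q+k-1$, and span at most $(\log m)^\alpha$ that has $(2^d-1)^q$ min-$k$-cuts.*

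*Proof.* Let every $A_i$ consist of all nonempty subsets of $[d]$, let $B=\emptyset$, and use unit weights. Add $k-2$ isolated vertices and then $q$ hyperedges containing all vertices. By Lemma 2.1, the min-$k$-cuts correspond bijectively to the tuples $(a_1,\dots,a_q)$.

If $q=1$, the span is at most 2. If $q\ge2$, it is at most $d^{q-1}+1\le(d+1)^{q-1}\le(\log m)^\alpha$. □

### 2.3 Running Time Lower Bounds

Give each choice hedge weight $W$ and each test hedge weight 1.

**Lemma 2.3.** *Suppose $|B|\le W$. Some 2-partition keeps weight greater than $qW$ if and only if there are $a_i\in A_i$ and $b\in B$ with $a_1\cap\dots\cap a_q\cap b=\emptyset$.*

*Proof.* A partition with fewer than $q$ kept choice hedges keeps weight at most $(q-1)W+|B|\le qW$. By Lemma 2.1, exceeding $qW$ therefore means keeping one choice hedge for every $i$ together with at least one test hedge. Parts (2) and (3) of that lemma finish the proof. □

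*Proof (of Theorem 1.1 and the lower bound in Theorem 1.4).* Let $q=1$ for Theorem 1.1 and $q=\lfloor\alpha\rfloor+1$ for Theorem 1.4. In both cases $q+\beta>1$. Suppose an algorithm runs in $m^{q+\beta-\varepsilon}n^{O(1)}$ time on the stated class.

Take an instance $A_1,\dots,A_q,B$ of $(q+1)$-OV, and set $W=\lfloor M^\beta\rfloor$. Split $B$ into $\lceil M/W\rceil=O(M^{1-\beta})$ subfamilies of size at most $W$, and build one grid for each. Every grid has $M\le m\le(q+1)M$, so $W\le m^\beta$. By Lemma 2.3, their minimum cuts decide the instance. Including the construction, this takes time
$$M^{1-\beta}\big(M+M^{q+\beta-\varepsilon}\big)d^{O(1)}=\big(M^{2-\beta}+M^{q+1-\varepsilon}\big)d^{O(1)} .$$
Both exponents are below $q+1$ by a constant that does not depend on $d$.

If $q=1$, the span is at most 2 for every $d$, and we contradict the OV hypothesis. If $q\ge2$, then $q-1<\alpha$ because $\alpha$ is not an integer. For each constant $c$ and $d\le c\log M$, the span is at most $(c\log M)^{q-1}+1\le(\log m)^\alpha$ once $M$ is large. This contradicts the low-dimensional $(q+1)$-OV hypothesis. □

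## 3 TOWERS OF HEDGES

A grid axis spells out a choice in binary. We now spell it over an alphabet of at least $\log M$ symbols, without adding vertices to hold that alphabet.

### 3.1 Construction Details

Let $A_1,\dots,A_q$ be families of $M\ge4$ nonempty subsets of $[d]$, and let $B$ be a family of at most $M$ such sets. We build vertex sets $V_0\subset V_1\subset\dots\subset V_q=V$ whose sizes $p_i=|V_i|$ are prime. Start with $V_0=\{\bot,\top\}$, and write $z_{0,j}=\top$ for all $j\in[d]$.

To build level $i\ge1$, identify $V_{i-1}$ with $\mathbb Z_{p_{i-1}}$ in any way, and let $\ell_i=\lceil\log M/\log p_{i-1}\rceil$. Assign distinct labels $v(a)\in\mathbb Z_{p_{i-1}}^{\ell_i}$ to the sets $a\in A_i$. Form $V_i$ from $V_{i-1}$ by adding

- a vertex $(r,y)$ for every $r\in[\ell_i]$ and $y\in\mathbb Z_{p_{i-1}}$;
- vertices $z_{i,1},\dots,z_{i,d}$;
- the fewest dummy vertices that make $|V_i|$ prime.

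For $a\in A_i$, define $f_a:V_i\to V_{i-1}$ to fix $V_{i-1}$, send the new dummy vertices to $\bot$, and satisfy
$$f_a(r,y)=y+v_r(a),\qquad f_a(z_{i,j})=\begin{cases}z_{i-1,j}&\text{if } j\in a,\\ \bot&\text{otherwise.}\end{cases}$$

The level-$i$ hedge $h(i,a)$ has the $p_{i-1}$ fibers of $f_a$ as its components, and its weight is $(M+1)^i$. For each $b\in B$, we add a test hedge of weight 1 with the single component $\{\bot\}\cup\{z_{q,j}:j\in b\}$.

**Lemma 3.1.** *For constant $q\ge2$, the tower has order $(d+\log M)^{O(1)}$ and span*
$$O\Big((d+\log M)\Big(\frac{\log M}{\log\log M}\Big)^{q-2}\Big).$$

*Proof.* Bertrand's postulate gives $p_i\le2(p_{i-1}(\ell_i+1)+d)$. Hence $p_1=O(d+\log M)$, and by construction $p_1\ge\max\{d,\log M\}$. For $i\ge2$, it follows that $\ell_i=O(\log M/\log\log M)$ and $p_i=O(p_{i-1}\log M/\log\log M)$. The span is $p_{q-1}$ and the order is $p_q$. □

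### 3.2 Minimum Cuts of the Tower

We view a 2-partition as a nonconstant coloring $\chi:V\to\{0,1\}$ with $\chi(\bot)=0$. It keeps $h(i,a)$ exactly when $\chi=\chi\circ f_a$ on $V_i$.

Each tuple $(a_1,\dots,a_q)$ defines a ***canonical*** coloring: set $\chi(\top)=1$, and extend from $V_{i-1}$ to $V_i$ by $\chi=\chi\circ f_{a_i}$. Let $T=\sum_{i=1}^q(M+1)^i$.

**Lemma 3.2.** *The canonical coloring of $(a_1,\dots,a_q)$ keeps exactly the hedges $h(i,a_i)$ and the test hedges of those $b$ with $a_1\cap\dots\cap a_q\cap b=\emptyset$. Every noncanonical 2-partition keeps weight less than $T$.*

*Proof.* Suppose $\chi$ is nonconstant on $V_i$ and keeps $h(i,a)$. Then $\chi$ is nonconstant on $V_{i-1}$, because $\chi=\chi\circ f_a$.

We claim that it keeps no other hedge $h(i,a')$. If it did, pick $r$ with $v_r(a)\ne v_r(a')$. For every $y\in\mathbb Z_{p_{i-1}}$ we would have
$$\chi(y+v_r(a))=\chi(r,y)=\chi(y+v_r(a')).$$
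So $\chi$ would be invariant on $V_{i-1}$ under a nonzero shift. Since $p_{i-1}$ is prime, it would be constant there, a contradiction.

Now apply this argument for $i=q,q-1,\dots$, as long as the current level has a kept hedge. If every level has one, then each has exactly one and $\chi(\top)=1$, so $\chi$ is canonical. This case includes all canonical colorings. Induction on $i$ shows that $\chi(z_{i,j})=1$ exactly when $j\in a_1\cap\dots\cap a_i$, which identifies the kept test hedges.

Otherwise, some level $i$ has no kept hedge and every higher level has exactly one. The test hedges and the levels below $i$ weigh at most
$$M\sum_{j=0}^{i-1}(M+1)^j=(M+1)^i-1$$
in total, so the kept weight is less than $T$. □

*Proof (of Theorem 1.5, parts (2) and (3)).* Take $q=t+1$. If $d\le c\log M$ for a constant $c$, then Lemma 3.1 gives polylogarithmic order and span $O(\tau_t(M))$, with a constant depending on $c$. Also $m=\Theta(M)$ and $W=(M+1)^{t+1}$.

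For part (2), use any families with $d=\lceil\log M\rceil+1$ and $B=\emptyset$. By Lemma 3.2, there are exactly $M^{t+1}$ minimum cuts.

For part (3), build the tower of a $(t+2)$-OV instance. By Lemma 3.2, weight greater than $T$ can be kept exactly when the instance has a solution. An $m^{t+2-\varepsilon}n^{O(1)}$ time algorithm, where we may assume $\varepsilon<1$, would thus solve the instance in $O(M^{t+2-\varepsilon/2})$ time. The hypothesis rules this out for some $c$. □

## 4 MATCHING UPPER BOUNDS

A ***quotient*** $G$ of $H$ is obtained by identifying the vertices in each class of a partition of $V$. Within each hedge, components that now meet are merged and components of size 1 are dropped. Hedges left without components are discarded. None of this increases the span. Every $k$-partition of $G$ lifts to a $k$-partition of $H$ with the same cut.

Contracting $e$ gives the quotient $G/e$ whose classes, called the ***blocks*** of $e$, are the components of $e$ and the vertices it does not touch. Let $c(e)$ be the number of blocks of $e$ in the current quotient.

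### 4.1 Algorithm Details

Fix an integer $\nu\ge k$ and a nondecreasing function $\Phi\ge1$ on the integers above $\nu$. Call a hedge ***large*** if $c(e)\le\nu$, and ***small*** otherwise. The pair $(\nu,\Phi)$ is ***admissible*** for $H$ if every quotient $G$ of order $x>\nu$ satisfies
$$Z(G):=\sum_{e\text{ small}}w(e)\,\Phi(c(e))\le\Phi(x)\,\kappa(G).\tag{1}$$

The following procedure takes a hedgegraph of order $n>\nu$. Each output is recorded only as a partition of $V$.

```
Descend(H):
  G ← H
  Repeat
    For each hedge e that is large for the first time,
        output G/e if c(e) ≥ k
    If G has no small hedge,
        output any quotient of G of order k and stop
    Draw a small hedge e with probability w(e)Φ(c(e))/Z(G)
    G ← G/e
```

The order of $G$ always exceeds $\nu$. There are at most $n$ rounds, each taking $O(mn)$ time, and at most $m+1$ outputs, each of order at most $\nu$. We say a quotient ***captures*** a min-$k$-cut $C$ if it has a $k$-partition $P$ with $\delta(P)=C$.

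**Lemma 4.1.** *If $(\nu,\Phi)$ is admissible, then any fixed min-$k$-cut $C$ is captured by some output of Descend with probability at least $1/\Phi(n)$.*

*Proof.* We show the following by induction on $x$. If the current $G$ has order $x$ and captures $C$, then some past or future output captures $C$ with probability at least $1/\Phi(x)$. Let $P$ be a $k$-partition of $G$ with $\delta(P)=C$.

If $P$ keeps a large hedge, then the output made when that hedge first became large captures $C$. Assume from now on that $P$ keeps no large hedge.

If $G$ has no small hedge, then $C$ consists of all hedges of $G$. Since $C$ is minimum, every $k$-partition of $G$ has cut $C$, and the last output captures it.

Otherwise, the hedges kept by $P$ are all small and weigh $\kappa(G)$. Contracting any one of them gives a quotient that captures $C$. By induction and (1), the probability is at least
$$\sum_{e\text{ kept by }P}\frac{w(e)\Phi(c(e))}{Z(G)}\cdot\frac1{\Phi(c(e))}=\frac{\kappa(G)}{Z(G)}\ge\frac1{\Phi(x)}.\qquad\square$$

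### 4.2 Two Admissible Pairs

To verify (1), we use the fact that a random $k$-partition keeps expected weight at most $\kappa(G)$. The ***singleton partition*** separates $k-1$ distinct uniformly random vertices from each other and from the rest. Write $D(x)=\binom{x}{k-1}$. If a hedge leaves $y$ of the $x$ vertices untouched, the singleton partition keeps it with probability $D(y)/D(x)$.

Our first pair reduces the order to roughly the span, at a cost that does not depend on the span.

**Lemma 4.2.** *If $H$ has span at most $s$, where $s\ge2$, then $\nu=s+k-2$ and $\Phi(x)=D(x)D(x-s)\le x^{2k-2}$ form an admissible pair.*

*Proof.* For $x>\nu$ we have $x-s\ge k-1$, so $\Phi(x)\ge1$. Consider a small hedge $e$ with $\sigma\le s$ components and $y$ untouched vertices. Then
$$c(e)=y+\sigma,\qquad x\ge y+2\sigma,\qquad k-1\le y+\sigma-s\le y.$$
The ratio $D(u+\sigma)/D(u)=\prod_{i=0}^{k-2}\big(1+\frac{\sigma}{u-i}\big)$ is decreasing for $u\ge k-1$. Therefore
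$$\frac{D(x-s)}{D(y+\sigma-s)}\ge\frac{D(y+2\sigma-s)}{D(y+\sigma-s)}\ge\frac{D(y+\sigma)}{D(y)}.$$
Rearranging gives $\Phi(c(e))/\Phi(x)\le D(y)/D(x)$. Multiply by $w(e)$ and sum over the small hedges to obtain (1). □

Our second pair makes no assumption on the span and divides the order by $b$.

**Lemma 4.3.** *Let $\nu\ge4k$, $b\ge16$, and $\nu<N\le b\nu$. Set $K=\lceil2kb\log N/\log b\rceil$ and $\Phi(x)=x^K$. Then $(\nu,\Phi)$ is admissible for every hedgegraph of order at most $N$.*

*Proof.* Let $G$ have order $x$ with $\nu<x\le N$. Let $E_1$ consist of the small hedges with $c(e)>3x/4$, and let $E_2$ consist of the other small hedges.

Take $e\in E_1$, and let $r$ be the number of vertices it touches. Its components have size at least 2, so $r\le2(x-c(e))<x/2$. For $i\le k-2$, we have $r/(x-i)\le4r/(3x)\le2/3$. Since $1-z\ge\exp(-2z)$ on $[0,2/3]$, the singleton partition keeps $e$ with probability
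$$\prod_{i=0}^{k-2}\Big(1-\frac r{x-i}\Big)\ge\exp\Big(-\frac{8kr}{3x}\Big)\ge\exp\Big(-6k\Big(1-\frac{c(e)}x\Big)\Big)\ge\Big(\frac{c(e)}x\Big)^{6k}.$$
Because $K\ge6k+1$ and $c(e)\le x-1$, we get
$$\sum_{e\in E_1}w(e)\Big(\frac{c(e)}x\Big)^K\le\Big(1-\frac1x\Big)\kappa(G).\tag{2}$$

For $E_2$ we use a different random partition. Choose $j\in[x]$ uniformly, and then choose $j$ independent uniform pairs from $V(G)\times[k-1]$. Put $v$ in the $i$th set whenever $(v,i)$ is chosen. If these $k-1$ sets and the remaining vertices form a $k$-partition, use it. Otherwise, use an arbitrary one.

Take $e\in E_2$, and let $\theta=x/c(e)\in[4/3,b]$. The $k-1$ smallest blocks of $e$ contain at most $(k-1)\theta$ vertices. The experiment produces exactly these blocks as its $k-1$ sets, and hence keeps $e$, with probability at least
$$x^{-1}(xk)^{-(k-1)\theta}\ge x^{-1-2(k-1)\theta}\ge x\cdot x^{-2k\theta}.$$

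On $[4/3,b]$, the function $\theta/\log\theta$ is largest at an endpoint. It is below 4 at $4/3$ and at least 4 at $b$. Thus $K\log\theta\ge2k\theta\log x$, that is, $\theta^{-K}\le x^{-2k\theta}$. It follows that
$$\sum_{e\in E_2}w(e)\Big(\frac{c(e)}x\Big)^K\le\frac{\kappa(G)}x.\tag{3}$$
Adding (2) and (3) gives (1). □

### 4.3 Exploiting Small Weights

Evaluating every output of Descend against every hedge takes time quadratic in $m$. We can do better when $W$ is small. The contribution of the large hedges to all candidates can be found by sorting. Moreover, if there are many small hedges, then $\kappa(G)$ is large, so few candidates can collect a noticeable share of it from large hedges.

For a $k$-partition $P$ of $G$, let $L(P)$ be the weight of the large hedges that $P$ keeps.

```
Search(H):
  Perform the random contractions of Descend(H), omitting its outputs
  For each quotient G visited
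    For each large hedge, list the k-partitions of G that keep it
    Sort the list, merge duplicates, and compute L(P) for each entry
    m' ← max{1, number of small hedges of G}
    R ← ⌈n Φ(n) k^ν m W / m'⌉
    Evaluate the R entries with largest L(P), or all if there are fewer
    Evaluate one arbitrary k-partition of G
  Return the lightest cut evaluated
```

**Lemma 4.4.** *If $(\nu,\Phi)$ is admissible, then Search returns a min-$k$-cut with probability at least $1/(4\Phi(n))$. It runs in $O\big(k^\nu mn^2\min\{m,\,n\Phi(n)W\}\big)$ time.*

*Proof.* A large hedge is kept by at most $k^\nu$ partitions. Hence the list can be built and radix sorted in $O(k^\nu mn)$ time. Given $L(P)$, evaluating $P$ requires only a scan of the small hedges, which takes $O(m'n)$ time. We evaluate at most $\min\{k^\nu m,R\}$ entries in each of at most $n$ rounds. This gives the time bound.

For the probability, suppose the current $G$ has order $x$ and captures some min-$k$-cut, through a partition $P$. We show by induction on $x$ that Search succeeds with probability at least $(1-1/n)^x/\Phi(x)$.

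If $\kappa(G)=0$, the arbitrary partition is optimal. Assume therefore that $\kappa(G)\ge1$. Since $w\ge1$ and $\Phi\ge1$, inequality (1) then gives $\kappa(G)\ge m'/\Phi(n)$.

Suppose $L(P)\ge\kappa(G)/n$. Then $P$ is listed. The values of $L$ sum to at most $k^\nu mW$ over the list, so at most $R$ entries have value at least $\kappa(G)/n$. Thus $P$ is evaluated.

Otherwise, $P$ keeps small hedges of total weight at least $(1-1/n)\kappa(G)$. By induction and (1), the success probability is at least
$$\sum_{\substack{e\text{ small}\\ \text{kept by }P}}\frac{w(e)\Phi(c(e))}{Z(G)}\cdot\frac{(1-1/n)^{x-1}}{\Phi(c(e))}\ge\frac{(1-1/n)^x}{\Phi(x)}.$$
Finally, take $x=n$ and use $(1-1/n)^n\ge1/4$. □

### 4.4 Running Time Analysis

We now chain $t$ stages together.

**Theorem 4.5.** *Fix integers $k\ge2$ and $t\ge1$. Let $H$ have span at most $s$, where $s\ge2$, and put $F=(s\log^{t-1}s)^{1/t}$. Then $H$ has at most $2^{O(F)}m^tn^{2k-2}$ min-$k$-cuts. One of them can be found with probability at least $1-1/(mn)$ in time*
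$$2^{O(F)}\,m^t\,n^{2k}\min\{m,\,n^{2k-1}W\}\log(mn).$$

*Proof.* Let
$$N=s+k-2,\qquad b=\big\lceil(N/\log N)^{1/t}\big\rceil,\qquad \nu_i=\lceil N/b^{i-1}\rceil\quad(1\le i\le t).$$
After raising $s$ to a constant depending on $k$ and $t$ if necessary, we have $b\ge16$, $\nu_t\ge4k$, and $\log b\ge(\log N)/(2t)$. Also $\nu_t\le b\log N+1$ and $b\log N=O(F)$.

Stage 1 uses the pair of Lemma 4.2, whose threshold is $\nu_1$. Stage $i\ge2$ receives quotients of order at most $\nu_{i-1}\le b\nu_i$, and uses the pair of Lemma 4.3 with threshold $\nu_i$. In these later stages $K=O(b)$, so $\Phi\le N^{O(b)}=2^{O(F)}$. Arithmetic on such values costs only a factor polynomial in $F$.

To count, run Descend in all $t$ stages, applying each stage to every output of the previous one. A quotient whose order is already at most the threshold passes through unchanged. Then list all $k$-partitions of the final quotients. The list has at most $(m+1)^tk^{\nu_t}=2^{O(F)}m^t$ entries. A cut captured by a quotient is also minimum in that quotient, so Lemma 4.1 applies at every stage. Hence each min-$k$-cut is the cut of some entry with probability at least $2^{-O(F)}n^{-(2k-2)}$. Summing over the min-$k$-cuts proves the first claim.

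To find a cut, replace Descend by Search in stage $t$, using exhaustive search on quotients of order at most $\nu_t$. By Lemmas 4.1 and 4.4, one such trial succeeds with probability at least $2^{-O(F)}n^{-(2k-2)}$.

If $t=1$, Lemma 4.4 bounds the time of a trial by $2^{O(F)}mn^2\min\{m,n^{2k-1}W\}$. If $t\ge2$, stage 1 takes $O(mn^2)$ time. The first $t-1$ stages output $O(m^{t-1})$ quotients in total. Each is built in $O(mn)$ time and processed by the next stage in $2^{O(F)}m\min\{m,W\}$ time.

In both cases, a trial takes at most $2^{O(F)}m^tn^2\min\{m,n^{2k-1}W\}$ time. We run $2^{O(F)}n^{2k-2}\log(mn)$ independent trials and return the lightest cut. □

*Proof (of Theorem 1.2 and the upper bounds in Theorems 1.3–1.5).* Theorem 1.2 is the case $t=1$ with $s$ constant. If $s=o(\tau_t(m))$, then $\log s=O(\log\log m)$, so $F=o(\log m)$ and $2^{O(F)}=m^{o(1)}$. This gives Theorem 1.5(1). For Theorems 1.3 and 1.4, take $t=\lfloor\alpha\rfloor+1$ and note that $(\log m)^\alpha=o(\tau_t(m))$. □

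### 4.5 An Equivalence at Constant Span

In ***Heaviest OV***, we are given families $A$ and $B$ of at most $M$ nonempty subsets of $[d]$, with positive integer weights on $B$. We seek the $a\in A$ that maximizes the total weight of the members of $B$ disjoint from it.

**Proposition 4.6.** *Fix $k\ge2$ and $s\ge2$. Weighted min-$k$-cut at span at most $s$ has a randomized $m^{2-\varepsilon}n^{O(1)}$ time algorithm for some $\varepsilon>0$ if and only if Heaviest OV has a randomized $M^{2-\varepsilon}d^{O(1)}$ time algorithm for some $\varepsilon>0$.*

*Proof.* Given an instance of Heaviest OV, build the grid with $q=1$. Give each test hedge the weight of its set, and make each choice hedge heavier than all test hedges together. By Lemma 2.1, a minimum cut spares exactly one choice hedge, and that hedge names an optimal $a$.

Conversely, run Descend with the pair of Lemma 4.2, and list the $O(m)$ $k$-partitions of its outputs, lifted to $V$. Take the pairs of vertices as the ground set. Represent a partition by the pairs it separates, and represent a hedge by the pairs that lie within one of its components. Merge identical sets, adding their weights in the case of hedges.

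A partition keeps a hedge exactly when the two sets are disjoint. So one call to Heaviest OV, with $M=O(m)$ and $d\le n^2$, finds the best listed partition. By Lemma 4.1, $O(n^{2k-2})$ repetitions find a min-$k$-cut with probability at least $2/3$. □
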